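# Number of Subproblems Needed to Recover Efficient Sets for Linear Fractional Objectives

Claude

*Autonomous unpublished manuscript*

Let $P$ be a problem with $k$ linear fractional objectives on a closed convex subset of $\mathbb R^n$, whose weak efficient set is bounded. Malivert and Boissard showed that this set is the region enclosed by the solution sets of the $\binom kn$ subproblems with $n$ objectives. We find how many subproblems this reconstruction needs in the worst case, up to a constant factor, for every fixed $n\ge2$ and every bound $r$ on the dimension of the span of the denominators. With unrestricted denominators the number is exactly $k$ in the plane (for $k\ge6$), of order $k^2$ in $\mathbb R^3$, and of order $k^n$ for $n\ge4$. The order $k^n$ occurs if and only if $n\ge4$ and $r\ge3$.

Keywords: Multiple objectives, Efficient sets, Fractional programming, Upper Bound Theorem.

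Mathematics Subject Classification: 90C29, 90C32, 52B05

## 1. Introduction

Our subject is the problem

$$(P)\qquad \min_{x\in X}(f_1,\dots,f_k),\qquad f_i=N_i/D_i,$$

in which $X\subset\mathbb R^n$ is nonempty, closed and convex, $N_i$ and $D_i$ are affine, and $D_i>0$ on $X$. In [9], Ward recovers a bounded weak efficient set for convex objectives from the subproblems with at most $n$ objectives. In [5], Malivert and Boissard extend this to continuous strictly quasiconvex objectives, with linear fractional ones as their motivating example. The size of the subproblems and the hypotheses on the objectives are studied further in [2], [7] and [8]. Smooth problems are treated in [3], where an example shows that a subproblem can be superfluous.

We ask how far the *number* of subproblems in [5] can be reduced for linear fractional objectives. For this class we know of no earlier general bound better than $\binom kn$. Suppose that the weak efficient set is bounded and that the denominators span a space of dimension at most $r$. We show that, for fixed $n$ and $r$, the worst case is $\Theta(k^{e(n,r)})$, with the following exponents.

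| $e(n,r)$ | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $n=2$ | $0$ | $0$ | $1$ |
| $n=3$ | $1$ | $2$ | $2$ |
| $n\ge4$ | $\lfloor (n-1)/2\rfloor$ | $n-1$ | $n$ |

Thus, for large $k$, almost all subproblems can be discarded in dimensions 2 and 3. From dimension 4 on, a positive proportion may be indispensable, even when $X$ is a cube.

The general upper bound combines Plücker coordinates with the Upper Bound Theorem, an idea used in [1] for lines in $\mathbb R^3$. Most of the work lies in the matching examples. Section 2 fixes the notation. Section 3 gives the upper bounds, then the examples, and ends with the main result, Theorem 3.8.

## 2. Basic concepts

For a nonempty $J\subset\{1,\dots,k\}$, the subproblem $P_J$ keeps the objectives indexed by $J$. Its weak efficient set is

$$\mathit{WEff}\,P_J=\{x\in X:\text{ no }y\in X\text{ has }f_j(y)<f_j(x)\text{ for all }j\in J\}.$$

This set is closed and increases with $J$. For a family $\mathcal F$ of index sets, put

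$$U(\mathcal F)=\bigcup_{J\in\mathcal F}\mathit{WEff}\,P_J,\qquad E(\mathcal F)=\{x\in X:(x+\mathbb R_+v)\cap U(\mathcal F)\ne\emptyset\ \text{ for all }v\neq0\}.$$

We call $\mathcal F$ *sufficient* if $E(\mathcal F)=\mathit{WEff}\,P$, and *covering* if $\operatorname{bd}(\mathit{WEff}\,P)\subset U(\mathcal F)$. Boundaries are taken in $\mathbb R^n$.

Theorem 3.7 of [5] says that the family of all $n$-element sets is sufficient when $k\geq n$ and $\mathit{WEff}\,P$ is bounded. It is phrased with the efficient sets of the subproblems. By [5, Theorem 3.1], $\mathit{WEff}\,P_J$ is the union of the efficient sets of the $P_I$ with $\emptyset\ne I\subset J$, so that convention would change our counts by a factor of at most $2^n$. We use the following consequence of [5, Theorem 3.5]: for every nonempty $J$,

$$\operatorname{bd}(\mathit{WEff}\,P_J)\subset\bigcup\{\mathit{WEff}\,P_I: I\subset J,\ |I|=\min(n,|J|)\}.\tag{1}$$

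When $\mathit{WEff}\,P$ is bounded, $\nu(P)$ denotes the least cardinality of a sufficient family of sets with at most $n$ elements. The *rank* of $P$ is the dimension of the linear span of $D_1,\dots,D_k$. For $1\le r\le n+1$, let $\nu(n,r,k)$ be the maximum of $\nu(P)$ over such problems with $k$ objectives in $\mathbb R^n$ and rank at most $r$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $n$.

For affine functions $N,D$, write $(N\wedge D)(x,y)=N(y)D(x)-N(x)D(y)$. These forms span a space $\Lambda$ of dimension $\binom{n+1}2$, the exterior square of the space of affine functions. With $\omega_i=N_i\wedge D_i$ we have, for $x,y\in X$,

$$\omega_i(x,y)=D_i(x)D_i(y)\,(f_i(y)-f_i(x))=D_i(x)^2\,\nabla f_i(x)\cdot(y-x).\tag{2}$$

Hence $x\in\mathit{WEff}\,P_J$ exactly when the convex set $\{(\omega_j(x,y))_{j\in J}:y\in X\}$ misses the open negative orthant. Separation gives the standard criterion (see [4]), which does not need $X$ to be closed: for $x\in X$,

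$$x\in\mathit{WEff}\,P_J\iff\text{some }\omega\in\operatorname{conv}\{\omega_j:j\in J\}\text{ has }\omega(x,\cdot)\ge0\text{ on }X.\tag{3}$$

Equivalently, some $c=\sum_{j\in J}\lambda_j\nabla f_j(x)$, with $\lambda\ge0$ and $\lambda\ne0$, satisfies $c\cdot(y-x)\ge0$ for all $y\in X$.

Finally, for fixed $m$, an $m$-dimensional polytope with at most $k$ vertices has $O(k^{\lfloor m/2\rfloor})$ facets. Cyclic polytopes, which are simplicial, attain this order [6], [10].

## 3. Determination of $\nu(n,r,k)$

The first lemma allows us to prove the upper bounds for covering families and the lower bounds for sufficient ones.

**Lemma 3.1.** *If $\mathit{WEff}\,P$ is bounded, every covering family is sufficient.*

**Proof.** Every ray from a point of $\mathit{WEff}\,P$ meets its boundary, so $\mathit{WEff}\,P\subset E(\mathcal F)$.

Conversely, let $x,y\in X$ satisfy $f_i(y)<f_i(x)$ for all $i$. By (2), each $x'\in X$ on the ray $x+\mathbb R_+(x-y)$ has $f_i(x')\ge f_i(x)>f_i(y)$ for all $i$. This ray misses $U(\mathcal F)$, so $x\notin E(\mathcal F)$. □

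**Theorem 3.2.** *Suppose that $P$ has rank at most $r\le n+1$, and let $d=rn-\binom r2$. Then $P$ has a covering family of $O(k^{\lfloor (d-1)/2\rfloor})$ sets with at most $n$ elements.*

**Proof.** Take a basis of the affine functions such that the span of its first $r$ members contains the denominators. The $\omega_i$ lie in the span $\Lambda'$ of the wedge products involving one of these members, and

$$\dim\Lambda'=r(n+1-r)+\binom r2=d.$$

We construct a family $\mathcal T$ of $O(k^{\lfloor (d-1)/2\rfloor})$ sets, each with at most $d+1$ elements, such that $U(\mathcal T)=\mathit{WEff}\,P$.

If $0\in\operatorname{conv}\{\omega_i\}$, Carathéodory's Theorem gives $T$ with $|T|\le d+1$ and $0\in\operatorname{conv}\{\omega_i:i\in T\}$. By (3), $\mathit{WEff}\,P_T=X$, and we take $\mathcal T=\{T\}$.

Otherwise, positive multiples of the $\omega_i$ lie in an affine hyperplane of $\Lambda'$ that avoids $0$. The convex hull of these $k$ points is the union of the hulls of $O(k^{\lfloor (d-1)/2\rfloor})$ subsets with at most $d$ elements. This is trivial for $k\le d$. For more points in general position, join the first point to each facet of the hull. For arbitrary points, approximate by configurations in general position, take a subsequence along which the index sets are constant, and pass to the limit. By (3), these index sets form a suitable $\mathcal T$.

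A boundary point of $\mathit{WEff}\,P$ lies in some $\mathit{WEff}\,P_T$ with $T\in\mathcal T$. Since $\mathit{WEff}\,P_T\subset\mathit{WEff}\,P$, it lies on the boundary of $\mathit{WEff}\,P_T$. It remains to apply (1) to each $T$. □

In the plane we can be more precise.

**Theorem 3.3.** *If $n=2$, then $P$ has a covering family of at most $\max(k,6)$ sets with at most two elements. If moreover the rank is at most $2$, six sets are enough.*

**Proof.** Here $\dim\Lambda=3$. If $0\in\operatorname{conv}\{\omega_i\}$, the preceding proof gives at most $\binom42=6$ sets. Otherwise the $\omega_i$ generate a pointed cone $C$. If $\dim C\le2$, at most two of them generate $C$, and one set is enough by (3).

Let $\dim C=3$. For each two-dimensional face of $C$, choose a pair of indices generating it. We claim that these pairs, at most $k$ in number, form a covering family.

Suppose that $x\in\operatorname{bd}(\mathit{WEff}\,P)$ is not covered. By (3), the convex cone

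$$M=\{\omega\in\Lambda:\omega(x,\cdot)\ge0\text{ on }X\}$$

contains a nonzero point of $C$, but no nonzero point of $\operatorname{bd}C$. The form $\xi_x(p,p')=\det(p-x,p'-x)$ belongs to $\Lambda$ and has $\xi_x(x,\cdot)=0$, so $M+\mathbb R\xi_x=M$. For $\omega\in M\cap C$, the line $\omega+\mathbb R\xi_x$ meets $\operatorname{bd}C$, necessarily at $0$. Therefore $M\cap C\subset\mathbb R\xi_x$, and one of $\pm\xi_x$ is interior to $C$. Adding to it a small positive multiple of an arbitrary element of $M$, we obtain $M=\mathbb R\xi_x$.

If $x\in\operatorname{bd}X$, there is a nonconstant affine $a\ge0$ on $X$ with $a(x)=0$. Then $a\wedge1\in M\setminus\mathbb R\xi_x$, which is impossible. So $x\in\operatorname{int}X$. For all $x'$ near $x$, one of $\pm\xi_{x'}$ lies in $C$, and so $x'\in\mathit{WEff}\,P$ by (3). This contradicts $x\in\operatorname{bd}(\mathit{WEff}\,P)$ and proves the claim.

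Now let the rank be at most 2. As $\dim C=3$, it equals 2. The denominators are positive on $X$, so they generate a pointed cone, with two extreme generators $D',D''$ among them. Complete these to a basis $D',D'',L$ of the affine functions. The map $(z,y)=(D''/D',L/D')$ sends $X$ bijectively onto a convex set $X'\subset\{z>0\}$, on which

$$f_i=\frac{a_iy+b_iz+c_i}{\mu_i+\mu_i'z},\qquad\mu_i,\mu'_i\ge0,\quad\mu_i+\mu'_i>0 .$$

The number $a_i(\mu_i+\mu_i')$ is the sum of the coordinates of $\omega_i$ on $L\wedge D'$ and $L\wedge D''$. Thus the sign of $a_i$ is that of a nonzero linear functional at $\omega_i$. A line meets at most four edges of a convex polygon. Hence all but at most four of our pairs are contained in $J_+=\{i:a_i>0\}$ or in $J_-=\{i:a_i<0\}$. It suffices to replace each of $J_\pm$, if nonempty, by at most two indices having the same weak efficient set. By symmetry we treat $J_+$.

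Along the line $y=\alpha+\beta z$, the derivative of $f_j$ has the sign of

$$B_j=\mu_j(a_j\beta+b_j)-\mu_j'(a_j\alpha+c_j).$$

For $j\in J_+$ we have $\partial f_j/\partial y>0$. By (3), a point of $X'$ is therefore weakly efficient for $J\subset J_+$ exactly when it lies on such a line, supporting $X'$ from below, with $\min_JB_j\le0\le\max_JB_j$.

Among the lines that touch $X'$ and support it from below, $\alpha$ is a decreasing function of $\beta$, because $z>0$ on $X'$. So each $B_j$ increases with $\beta$. The sets $\{\beta:B_j\ge0\}$, $j\in J_+$, are thus nested, and so are the sets $\{\beta:B_j\le0\}$. Keep one index giving the largest set of each kind. □

The next lemma identifies subproblems that cannot be avoided.

**Lemma 3.4.** *Let $x\in X$, $v\ne0$ and $I\neq\emptyset$ satisfy*

$$v\cdot\nabla f_i(x)=0\quad(i\in I),\qquad v\cdot\nabla f_i(x)>0\quad(i\notin I).\tag{4}$$

*Suppose that one of the following holds.*

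*(a) $x\in\operatorname{int}X$, and the linear relations among the $\nabla f_i(x)$, $i\in I$, are the multiples of one relation with positive coefficients.*

*(b) Near $x$ we have $X=\{g\le0\}$, where $g$ is smooth and convex, $g(x)=0$ and $v\cdot\nabla g(x)=0$. The $\nabla f_i(x)$, $i\in I$, are independent, and $-\nabla g(x)$ is a combination of them with positive coefficients.*

*Then $x\in\mathit{WEff}\,P_J$ if and only if $J\supset I$, and every sufficient family has a member containing $I$.*

**Proof.** By (3), $x\in\mathit{WEff}\,P_I$. Conversely, let $x\in\mathit{WEff}\,P_J$, and take $c=\sum_J\lambda_j\nabla f_j(x)$ as after (3). In case (a), $c=0$. In case (b), $c\in-\mathbb R_+\nabla g(x)$. In both cases $v\cdot c=0$, so $\lambda$ vanishes outside $I$ by (4). Either hypothesis then forces $\lambda_i>0$ for all $i\in I$, whence $J\supset I$.

If $\mathcal F$ is sufficient, the ray $x+\mathbb R_+v$ contains a point $x'\in\mathit{WEff}\,P_J$ with $J\in\mathcal F$. By (2) and (4), $f_i(x)\le f_i(x')$ for all $i$. So $x\in\mathit{WEff}\,P_J$, and $J\supset I$. □

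When the first coordinate of $v$ is 1, deleting the first coordinate is injective on $v^\perp$. The linear conditions in (a) and (b) can then be checked on the resulting *reduced gradients*.

**Lemma 3.5.** *We have $\nu(n,1,k)=\Omega(k^{\lfloor (n-1)/2\rfloor})$ for $n\geq 2$, and $\nu(2,3,k)\ge k$ for $k\ge3$.*

**Proof.** Let $X$ be the unit ball and $f_i(x)=a_i\cdot x$, with $a_i=(1,i,\dots,i^{n-1})$. By (3),

$$\mathit{WEff}\,P_J=\{-c/\|c\|:c\in\operatorname{conv}\{a_j:j\in J\}\}.$$

The outward radial ray from such a point meets $X$ only at that point. So a sufficient family has $U(\mathcal F)=\mathit{WEff}\,P$. The $a_i$ are the vertices of a cyclic polytope of dimension $n-1$. The barycenter of a facet lies in $\operatorname{conv}\{a_j:j\in J\}$ only if $J$ contains the $n-1$ indices of that facet. A set with at most $n$ elements does this for at most $n$ facets, which gives the first bound.

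For the second, let $c_1,\dots,c_k$ be the vertices of a regular polygon inscribed in the unit circle. Let $X$ be a concentric disc of radius strictly between $\cos(\pi/k)$ and $1$, and put

$$f_i(x)=\frac{\det(c_i,x)}{1-c_i\cdot x},\qquad\text{so that}\quad\nabla f_i(x)=\frac{Q(c_i-x)}{(1-c_i\cdot x)^2},$$

where $Q$ is the rotation by $\pi/2$. Take for $x$ the midpoint of an edge, and let $v=-Qx$. Then $v\cdot\nabla f_i(x)$ has the sign of $x\cdot(x-c_i)$. This is zero for the two ends of the edge, whose gradients are nonzero and oppositely directed, and positive for the other vertices. By Lemma 3.4(a), each of the $k$ edges is needed. □

In the two remaining examples the objectives are divided into groups. A *transversal* is a set with exactly one objective from each group.

**Theorem 3.6.** *For $k\ge n\ge3$, we have $\nu(n,2,k)\ge\frac12\lfloor k/(n-1)\rfloor^{n-1}$.*

**Proof.** Use coordinates $(z,y_1,\dots,y_{n-1})$ and put

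$$g=\frac{y_2^2}{z}+(z-1)^2-y_1-\sum_{j\ge3}y_j,\qquad X=\{\tfrac12\le z\le2,\ \max_j|y_j|\le k^2,\ g\le0\}.$$

The set $X$ is compact and convex. Write $k=q_1+\dots+q_{n-1}$ with all $q_j\ge\lfloor k/(n-1)\rfloor$. For a small $\eta>0$, group $j$ consists of the functions $f_{j,\tau}$, $\tau=1,\dots,q_j$, where

$$f_{1,\tau}=y_1-2\tau y_2+(\tau^2-\tfrac19)z,\qquad f_{2,\tau}=\frac{y_2+\tau y_1-\eta\tau^2}{z},\qquad f_{j,\tau}=\frac{y_j-\eta\tau^2}{z+\tau}\quad(j\ge3).$$

The rank is 2. Fix a transversal $(\tau_1,\dots,\tau_{n-1})$. Consider the line $y=p+zs$, with direction $v=(1,s)$, given by

$$p_1=2\eta\tau_2,\qquad p_j=-\eta\tau_j^2\ \ (j\ge2),\qquad s_1=s_2^2-w,\qquad s_j=-2\eta\tau_j\ \ (j\ge3).$$

The numbers $s_2$ and $w$ are still free. Along this line the derivatives of $f_{1,\tau}$, $f_{2,\tau}$ and $f_{j,\tau}$ ($j\geq3$) are respectively

$$(s_2-\tau)^2-\tfrac19-w,\qquad\frac{\eta(\tau-\tau_2)^2}{z^2},\qquad\frac{\eta(\tau-\tau_j)^2}{(z+\tau)^2}.\tag{5}$$

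At $x=(z,p+zs)$, impose the three equations $g(x)=0$, $v\cdot\nabla g(x)=0$ and $v\cdot\nabla f_{1,\tau_1}(x)=0$ on $(w,z,s_2)$. For $\eta=0$ they read

$$zw+(z-1)^2=0,\qquad w+2(z-1)=0,\qquad(s_2-\tau_1)^2-\tfrac19-w=0.$$

The point $(0,1,\tau_1-\frac13)$ is a solution, at which the Jacobian is triangular with diagonal $1,2,-\frac23$. By the Implicit Function Theorem the solution continues to small $\eta>0$, and $x$ stays in the interior of the box. Since $(\tau_1-\frac13-\tau)^2\ge\frac49$ for integers $\tau\ne\tau_1$, (5) gives (4) for our transversal.

Let $e_1,\dots,e_{n-1}$ be the standard basis. At $\eta=0$ the reduced gradients of the transversal are

$$e_1-2\tau_1e_2,\qquad\tau_2e_1+e_2,\qquad e_j/(1+\tau_j)\quad(j\ge3).$$

They form a basis. In it, the reduced gradient $e_1-2s_2e_2+\sum_{j\ge3}e_j$ of $-g$ has the positive coordinates

$$\frac{1+2s_2\tau_2}{1+2\tau_1\tau_2},\qquad\frac{2/3}{1+2\tau_1\tau_2},\qquad1+\tau_j\quad(j\ge3).$$

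These properties persist for small $\eta$, so Lemma 3.4(b) applies. There are finitely many transversals, so one $\eta$ serves for all of them. Finally, a set with at most $n$ elements contains at most two transversals. □

We now come to the example of full order $k^n$. In $n-2$ of its groups an objective is singled out by a double root, as in the usual description of the faces of a cyclic polytope. In the other two groups the derivative along a suitable line is nearly a perfect square, so that a single parameter both selects an objective and makes its derivative vanish.

**Theorem 3.7.** *Let $k\ge n\ge4$. There is a problem of rank $3$ with $k$ objectives on a cube in $\mathbb R^n$, and there are at least $\lfloor k/n\rfloor^n$ sets $I$ with $n$ elements, each having the following properties. Every sufficient family has a member containing $I$. Moreover, some point of $\operatorname{int}X\cap\operatorname{bd}(\mathit{WEff}\,P)$ belongs to $\mathit{WEff}\,P_J$ only for $J\supset I$.*

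**Proof.** Write points as $(z,Y,u)$, where $z\in\mathbb R$, $u\in\mathbb R^{n-4}$, and $Y=(Y_0,Y_1,Y_2)$ is identified with the polynomial $Y(T)=Y_0+Y_1T+Y_2T^2$. Let $X=[-\frac15,\frac15]^n$. Choose $n$ finite sets

$$A\subset(-\infty,-2],\qquad B,B_1,\dots,B_{n-4}\subset[2,\infty),\qquad\Sigma_1,\Sigma_{-1}\subset[0,\tfrac1{10}],$$

with cardinalities at least $\lfloor k/n\rfloor$ that add up to $k$. Each set indexes one group. For a small $\eta>0$, the objectives are

$$g_\tau=\frac{Y(\tau)-\eta^3\tau^4}{z-\tau}\quad(\tau\in A\text{ or }\tau\in B),\qquad g_{j,\tau}=\frac{u_j-\eta^3\tau^2}{z-\tau}\quad(\tau\in B_j),$$

$$h_{\theta,\sigma}=\frac{\theta Y(\theta)+\sigma(1-\theta z)-\theta\eta^2+\sum_ju_j}{1+Y_0-Y_2-(\sigma+\theta)z}\quad(\theta=\pm1,\ \sigma\in\Sigma_\theta).$$

No denominator vanishes on $X$. Where one is negative, we may change the signs of both terms of the fraction. The denominators span the same space as $1$, $z$ and $Y_0-Y_2$, so the rank is 3.

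*Choice of $x$ and $v$.* Fix a transversal $I$, given by $a\in A$, $b\in B$, $b_j\in B_j$ and $\sigma_\theta\in\Sigma_\theta$. For parameters $\varepsilon,w_1,w_{-1}$, define a polynomial $R$ of degree at most 3 and numbers $u_j,s_j$ by

$$R(T)=\eta^3\left[T^4-(T-a)^2(T-b)^2-\varepsilon\right],\qquad u_j+s_jT=\eta^3\left[T^2-(T-b_j)^2-\varepsilon\right].$$

Let $S(T)=S_0+S_1T+S_2T^2$, where $S_2$ is the coefficient of $T^3$ in $R$ and

$$S_0+\theta S_1=\sigma_\theta+\eta w_\theta\qquad(\theta=\pm1).$$

Then $Y=R-TS$ has degree at most 2. Put $x=(0,Y,u)$ and $v=(1,S,s)$. At $\eta=0$ all coordinates of $x$ have modulus at most $\frac1{10}$. So $x\in\operatorname{int}X$ when $\eta$ is small and the other parameters are bounded.

*Derivatives in the direction $v$.* Since $Y(\tau)+\tau S(\tau)=R(\tau)$, we have

$$\tau^2\,v\cdot\nabla g_\tau(x)=\eta^3\left[(\tau-a)^2(\tau-b)^2+\varepsilon\right],\qquad\tau^2\,v\cdot\nabla g_{j,\tau}(x)=\eta^3\left[(\tau-b_j)^2+\varepsilon\right].\tag{6}$$

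Let $N$ and $D$ be the numerator and denominator of $h_{\theta,\sigma}$, and put $t=S_0+\theta S_1-\sigma$. Below, $O(\eta^3)$ means $\eta^3$ times a polynomial in $\eta,\varepsilon,w_1,w_{-1}$. The coefficients of $R$ and the numbers $S_2,u_j,s_j$ are $O(\eta^3)$. Using $\theta^2=1$, we get

$$N(x)=-t-\theta\eta^2+O(\eta^3),\qquad v\cdot\nabla N=\theta t+O(\eta^3),$$

$$D(x)=1+S_1+O(\eta^3),\qquad v\cdot\nabla D=t-\theta(1+S_1)+O(\eta^3).$$

In the quotient rule the terms $\theta t(1+S_1)$ cancel, leaving

$$D(x)^2\,v\cdot\nabla h_{\theta,\sigma}(x)=t^2+\theta\eta^2t-\eta^2(1+S_1)+O(\eta^3).\tag{7}$$

For $\sigma=\sigma_\theta$ we have $t=\eta w_\theta$. The right side of (7) is then $\eta^2\Phi_\theta$, where $\Phi_\theta$ is a polynomial whose value at $\eta=0$ is

$$w_\theta^2-\Delta,\qquad\Delta=1+\tfrac12(\sigma_1-\sigma_{-1})>0.$$

By the Implicit Function Theorem, the equations $\Phi_1=\Phi_{-1}=\varepsilon$ have a continuous solution $w(\eta,\varepsilon)$ near $(0,0)$, with $w_{\pm1}(0,0)=\sqrt\Delta$. We use this solution from now on.

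For $\sigma\ne\sigma_\theta$, the right side of (7) tends to $(\sigma_\theta-\sigma)^2>0$ as $(\eta,\varepsilon)\to(0,0)$. Together with (6), this shows that (4) holds for small $\eta>0$ and $\varepsilon=0$. It also shows that, for small $\eta>0$ and $\varepsilon>0$, every objective has a positive derivative in the direction $v$.

*The positive relation.* Take $\varepsilon=0$, and write $m(\tau)=(1,\tau,\tau^2)$ and $\mathbf 1=\sum_je_j\in\mathbb R^{n-4}$. As $\eta\to0$, the numerator of $h_{\theta,\sigma_\theta}$ at $x$ tends to $0$ and its denominator tends to $\Delta$. Hence the reduced gradients of $g_a$, $h_{-1,\sigma_{-1}}$, $h_{1,\sigma_1}$, $g_b$ and the $g_{j,b_j}$ tend to positive multiples of

$$(m(a),0),\quad(-m(-1),\mathbf 1),\quad(m(1),\mathbf 1),\quad(-m(b),0),\quad(0,-e_j).\tag{8}$$

Since $a<-1<1<b$, the vectors $m(a),m(-1),m(1),m(b)$ satisfy a single linear relation up to scale. It is given by the third divided difference, and its coefficients alternate in sign. So the $n$ vectors (8) also satisfy a single relation, and its coefficients can be taken positive: that of $(0,-e_j)$ is the sum of the second and third. These vectors are thus the vertices of a simplex in $\mathbb R^{n-1}$ with $0$ in its interior. This property is open, so Lemma 3.4(a) applies for small $\eta>0$.

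Fix one $\eta$ that works for all transversals. For small $\varepsilon>0$, the direction $-v$ decreases every objective at the interior point $x$, so $x\notin\mathit{WEff}\,P$. Letting $\varepsilon\to0$, we see that the point obtained for $\varepsilon=0$ lies on $\operatorname{bd}(\mathit{WEff}\,P)$. □

**Theorem 3.8.** *Fix $n\ge2$ and $1\le r\le n+1$. As $k\to\infty$,*

$$\nu(n,r,k)=\Theta\big(k^{e(n,r)}\big),$$

*where $e(n,r)$ is given by the table in Section 1. Moreover,*

$$\nu(2,3,k)=k\quad(k\ge6),\qquad\lfloor k/n\rfloor^n\le\nu(n,r,k)\le\binom kn\quad(k\geq n\ge4,\ r\ge3).$$

*The same statements hold if $\nu$ is defined with covering families in place of sufficient ones.*

**Proof.** The bound $\binom kn$ follows from (1). Theorem 3.2 gives the exponent $\lfloor (n-1)/2\rfloor$ for $r=1$, where $d=n$. It gives $n-1$ for $r=2$, where $d=2n-1$, and at most $2$ for $n=3$, where $d\le6$. Theorem 3.3 gives the planar upper bounds.

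The function $\nu$ is nondecreasing in $r$. The lower bounds therefore follow from Lemma 3.5 when $r=1$ or $n=2$, from Theorem 3.7 when $n\ge4$ and $r\ge3$, and from Theorem 3.6 in the other cases.

The upper bounds were proved for covering families and the lower bounds for sufficient ones. By Lemma 3.1, each holds for both notions. □

## 4. Conclusion

For linear fractional problems with bounded weak efficient set, the list of subproblems in [5] can always be reduced to $o(k^n)$ members exactly when $n\le3$ or $r\le2$. The planar representation proposed at the end of [5] needs at most $\max(k,6)$ subproblems with at most two criteria. They can be selected from the convex cone generated by $k$ vectors in $\mathbb R^3$.

Allowing subproblems with up to $m$ objectives, for a fixed $m\ge n$, changes none of the exponents. Indeed, such a subproblem contains at most $2^m$ of the indispensable sets in our examples.

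The lower bounds concern the reconstruction of [5] and the covering of the boundary, not arbitrary algorithms. We have not determined the best constants for $n\ge3$. In particular, we do not know whether, for $n\ge4$ and every $k$, linear fractional objectives can make all $\binom kn$ subproblems indispensable.

## References

[1] B. Chazelle, H. Edelsbrunner, L.J. Guibas, M. Sharir and J. Stolfi: Lines in space: combinatorics and algorithms. Algorithmica 15, 1996, 428–447.

[2] M. Ehrgott and S. Nickel: On the number of criteria needed to decide Pareto optimality. Math. Methods Oper. Res. 55, 2002, 329–345.

[3] B. Gebken, S. Peitz and M. Dellnitz: On the hierarchical structure of Pareto critical sets. J. Global Optim. 73, 2019, 891–913.

[4] C. Malivert: Multicriteria fractional programming, in: Proceedings of the 2nd Catalan Days on Applied Mathematics, Presses Universitaires de Perpignan, 1995, 189–198.

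[5] C. Malivert and N. Boissard: Structure of efficient sets for strictly quasi convex objectives. J. Convex Anal. 1, 1994, 143–150.

[6] P. McMullen: The maximum numbers of faces of a convex polytope. Mathematika 17, 1970, 179–184.

[7] F. Plastria: On the structure of the weakly efficient set for quasiconvex vector minimization. J. Optim. Theory Appl. 184, 2020, 547–564.

[8] N. Popovici: Involving the Helly number in Pareto reducibility. Oper. Res. Lett. 36, 2008, 173–176.

[9] J. Ward: Structure of efficient sets for convex objectives. Math. Oper. Res. 14, 1989, 249–257.

[10] G.M. Ziegler: Lectures on Polytopes. Springer, 1995, New York.
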